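# Learning the Optimal Policy for Many Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker owns $m$ reusable resources and receives $n$ IID requests from an unknown distribution. A request assigns an arbitrary value in $[0,1]$ to each bundle of resources and each choice of usage durations. We measure regret against the welfare $\mathrm{OPT}_n$ of the best online policy that knows the distribution. When requests are fully observed and durations are announced on arrival, one policy has regret $O(\sqrt{m\,\mathrm{OPT}_n\log n}+m\log^2 n)$ for every distribution and horizon, with no bound on the durations. Up to logarithmic factors, this matches a lower bound for $m$ resources that never interact. A similar guarantee holds for hidden, bounded durations with known laws, with an additive term that depends on the bound. These policies come from minimax duality and are not computationally efficient.

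When offers for busy resources cannot be seen, the rate changes. For a known horizon we achieve regret $\widetilde O((mn)^{2/3})$ with announced durations. We also prove that $n^{2/3-o(1)}$ is unavoidable, even with unit demand, one fixed duration and at most $\log^2 n$ resources.

**Key Words and Phrases:** Reusable Resources; Online Learning; Minimax Regret; Censored Feedback

## 1 INTRODUCTION

A platform that rents out workers, vehicles or machines must weigh each offer against those it will miss while the resource is in use. Faw, Papadigenopoulos, Caramanis and Shakkottai [7] studied how a *"gambler"* can learn this trade-off. In their model, one resource receives IID offers and is blocked for $d$ rounds after each acceptance. They prove an asymptotically optimal prophet inequality and learn its threshold with $\widetilde O(\sqrt n+d^3)$ approximate regret. They ask what happens with several resources or stochastic delays, how regret depends on the delay, and whether seeing offers while blocked would help.

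With several resources, a single threshold no longer describes a good policy. The cost of giving away a bundle depends on which other resources are busy and when they return. Both the number of such states and the dimension of a request can be exponential in $m$. Much of the literature therefore aims for a fraction of a linear programming bound, which can leave a gap to the best online policy that is linear in the horizon.

We study the learning side of these questions against the best online policy itself. This benchmark dominates every online algorithm. Our bounds therefore also control the approximate regret relative to any prophet inequality that holds for a known distribution. Throughout, requests are IID and values lie in $[0,1]$.

### 1.1 Main challenges and our contributions

**Near-optimal regret under full observations.** For announced delays, which may be unbounded or infinite, we obtain regret
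$$O\big(\sqrt{m\,\mathrm{OPT}_n\log n}+m\log^2 n\big).$$
The policy knows neither $n$ nor $\mathrm{OPT}_n$, and valuations need no structure. For hidden delays drawn from $q$ known laws on $\{0,\dots,d\}$, the leading term is $\sqrt{m\log(qd+1)\,\mathrm{OPT}_n}$ (Theorem 4.1). A lower bound of order $\sqrt{m\,\mathrm{OPT}_n}$ holds already for resources with disjoint demand (Theorem 6.1). Thus substitution, complementarity and heterogeneous announced delays cost only logarithmic factors in the minimax rate. The upper bound is information-theoretic.

**Paying only for the entropy of one state.** The difficulty is that a dynamic program reuses the same data at every stage, and the controlled system need not mix. We place a prior on the distribution and evaluate the *learner's* value function along the trajectory of a gambler who *knows* the distribution. That gambler's state is one of $e^L$ possibilities, so it reveals at most $L$ nats about any set of additional samples.

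Averaging over the number of these samples makes two sums telescope: one of mutual informations, and one of changes in the learner's value function. The second sum is controlled by the regret with half as many samples, which gives a contracting recursion. The argument also applies to other control problems with IID inputs (Theorem 4.6).

**A polynomial advantage from observing while blocked.** Suppose that, as in [7], the gambler sees offers only for free resources. For a known horizon, an explicit pricing policy has regret $\widetilde O(n^{2/3})$, with polynomial dependence on the system parameters (Theorem 5.1). No bound that is polynomial in $m$ and $d$ can have a smaller exponent, even for unit demand and a fixed delay (Theorem 6.2). The reason is that the gambler must keep many resources idle *simultaneously* to discover how their offers are correlated.

### 1.2 Related work

**Reusable resources.** Approximation guarantees for known demand appear in [2, 3, 11, 17]. Zhang and Cheung [22] handle unknown IID demand with a multiplicative loss that vanishes as capacities grow. Our loss is sublinear in $n$ even at unit capacity. The closest learning results are [7] and Boursier et al. [4], who obtain square-root regret for one agent receiving tasks with announced durations.

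**Reinforcement learning with exogenous inputs.** Tabular regret bounds [9] are polynomial in the number of states. Sinclair et al. [19] study known dynamics driven by unknown exogenous inputs. For observed inputs, Wan et al. [20] prove regret $\widetilde\Theta(H\sqrt{rK})$ over $K$ episodes of length $H$, where $r$ is an effective dimension of the input. Here $r$ can be exponential in $m$. See also [12, 13]. Pla et al. [15] give PAC bounds for discounted problems with IID contexts from an arbitrarily large set. These guarantees are episodic or discounted. Ours concern a single run, with no episode length, diameter or span multiplying the leading term.

**Techniques.** Bounding Bayesian regret by an entropy is due to Russo and Van Roy [18], and its combination with minimax duality to [6, 10]. Our change of measure is the one used in information-theoretic generalization bounds [21]. Averaging over the number of revealed samples resembles the conditioning arguments of [14, 16]. The new step is the recursion of Lemma 3.4. Section 5 uses uniform stability [5, 8]. The first lower bound adapts the two-environment construction of [7]. The second implements the costly revealing actions familiar from learning with feedback graphs [1].

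## 2 PRELIMINARIES

**Model.** There are $m$ resources and a known set $\mathcal A$ of *allocations*. An allocation specifies a nonempty bundle and a *mode* for each resource in it. A *request* is any function $x:\mathcal A\to[0,1]$. In round $t$, the gambler receives an independent request $X_t\sim\mathcal D$. She rejects it, or makes one allocation $a$ whose resources are all free and collects $X_t(a)$. A resource allocated in round $t$ with delay $\ell$ is unavailable in rounds $t+1,\dots,t+\ell$. We consider two kinds of delay.

- *Announced delays.* The mode is the delay, an element of $\{0,1,\dots\}\cup\{\infty\}$. A request that needs particular delays gives value zero to the others. Delays can therefore be random and correlated with values.
- *Hidden delays.* There are $q$ modes, each a known law on $\{0,\dots,d\}$, where $d\ge1$. Delays are drawn independently from the chosen modes. The gambler sees only which resources are free at the start of each round.

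A fixed delay $d$ is a special case of both. Under *full observations* the gambler sees all of $X_t$. Under *censored observations* she sees only the values of currently feasible allocations.

**Regret definition.** Let $\mathrm{OPT}_n$ be the optimal expected welfare of an online policy that knows $\mathcal D$ and $n$ and starts with all resources free. It is the same under both observation models. For a learning policy, $\mathrm{Regret}(n)$ is $\mathrm{OPT}_n$ minus its expected welfare in the first $n$ rounds. Logarithms are natural, and $\lesssim$ hides an absolute constant.

**Finite systems.** A system is *finite* if its delays are hidden, or are announced and at most some $d\geq1$. In the latter case we set $q=d+1$. The state records the mode and age of each busy resource, and $\varnothing$ is the state with none. There are at most $e^L$ states, where
$$L=m\log(qd+1).$$
Let $P_a$ be the state transition kernel of allocation $a$, and $P_0$ that of rejection, with $x(0)=0$. For a function $h$ on states, define the Bellman operator and the *surplus* by
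$$\Gamma_xh(s)=\max_{a\text{ feasible in }s}\{x(a)+P_ah(s)\},\qquad u_h(s,x)=\Gamma_xh(s)-P_0h(s),$$
where the maximum includes $a=0$. The *price* of $a$ is $P_0h(s)-P_ah(s)$. We call $h$ *monotone* if freeing resources never decreases it.

**Lemma 2.1.** *If $h$ is monotone, then $\Gamma_xh$ is monotone, all prices are nonnegative, and $0\le u_h\le1$.*

A policy can *pretend* to make an allocation: it rejects the request but continues as though it had accepted, drawing any hidden delays privately. This bounds the cost of cutting the horizon into pieces.

**Lemma 2.2.** *Let $B=m$ for announced delays and $B=\mathrm{OPT}_d$ for hidden delays. Then*
$$\mathrm{OPT}_i+\mathrm{OPT}_j-B\le \mathrm{OPT}_{i+j}\le \mathrm{OPT}_i+\mathrm{OPT}_j .$$

Both lemmas are proved in Appendix A.

## 3 BOUNDING THE VALUE OF KNOWING THE DISTRIBUTION

In this section the system is finite, observations are full, and requests lie in a finite set. The distribution $\mathcal D$ is drawn from a finitely supported prior. Expectations include this draw, and $G_j=\mathbb E[\mathrm{OPT}_j]$. The learner knows the prior and holds samples $Z_1,Z_2,\dots$ from $\mathcal D$.

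**Theorem 3.1.** *Let $T$ be a power of two. Given $8T$ samples, the learner can collect in $T$ rounds, starting from $\varnothing$, expected welfare at least*
$$(1-\theta)\,G_T-\frac{L}{2\theta}-G_d\qquad\text{for every }\theta>0 .$$

### 3.1 Analysis of the optimal learner

**The learner's value functions.** For a sequence $z$ of observed requests, let $p(\cdot\mid z)$ be the conditional law of the next one. The optimal expected welfare over $j$ rounds from state $s$, given $z$, satisfies $U_0=0$ and
$$U_j(s;z)=\sum_x p(x\mid z)\,\Gamma_x[U_{j-1}(\cdot\,;zx)](s).\tag{1}$$
The order of the entries of $z$ is irrelevant.

**Lemma 3.2.**

1. *$U_j(\cdot\,;z)$ is monotone, and $U_j(s;z)\ge U_j(\varnothing;z)-U_d(\varnothing;z)$.*
2. *$\sum_xp(x\mid z)\,U_j(s;zx)\ge U_j(s;z)$.*
3. *$\mathbb E\,U_j(\varnothing;Z_{\le k})$ is nondecreasing in $k$ and at most $G_j$.*

*Proof.* Monotonicity follows from (1) and Lemma 2.1. From state $s$, simulate the optimal policy for $\varnothing$, pretending its allocations for the first $d$ rounds. By then every resource is free, so its later allocations can all be made. The expected loss is at most $U_d(\varnothing;z)$, which proves part 1.

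For part 2, a learner can ignore an extra sample, and doing so leaves the law of the future requests given $z$ unchanged. Part 3 follows from part 2 and the optimality of $\mathrm{OPT}_j$ for each $\mathcal D$. □

Define
$$\Delta(T,K)=\max_{0\le j\le T}\big\{G_j-\mathbb E\,U_j(\varnothing;Z_{\le K})\big\}.$$

**Lemma 3.3.** $\Delta(2T,K)\le2\Delta(T,K)+G_d$.

*Proof.* Write a horizon of at most $2T$ as $i+j$ with $i,j\le T$. Play optimally for $i$ rounds, and then optimally for $j$ rounds from the resulting state. By Lemma 3.2,
$$\mathbb E\,U_{i+j}(\varnothing;Z_{\le K})\ge\mathbb E\,U_i(\varnothing;Z_{\le K})+\mathbb E\,U_j(\varnothing;Z_{\le K})-G_d .$$
Also $G_{i+j}\le G_i+G_j$ by Lemma 2.2. □

**Doubling the number of samples.** The next lemma is the main step.

**Lemma 3.4.** *For all $T,K\ge1$ and $\theta>0$,*
$$\Delta(T,2K)\le\frac\theta2G_T+\frac{TL}{\theta K}+\frac TK\big(\Delta(T,K)+G_d\big).$$

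*Proof.* The right side is nondecreasing in $T$, so it suffices to bound $G_T-\mathbb E\,U_T(\varnothing;Z_{\le2K})$ for every $T$.

Let an *informed gambler* run the optimal policy for $\mathcal D$ on requests $X_1,\dots,X_T$, starting from $s_1=\varnothing$. Write $s_t$ for her state and $r_t$ for her reward, so $\sum_t\mathbb E\,r_t=G_T$. Given $\mathcal D$, the samples $Z_1,Z_2,\dots$ are independent of her run.

Fix $t\le T$ and $k\ge0$, and let $F=(X_{<t},Z_{\le k})$. Define
$$\alpha(t,k)=\mathbb E\,U_{T-t+1}(s_t;F),\qquad \beta(t,k)=\mathbb E\,P_0[U_{T-t}(\cdot\,;F)](s_t),$$
with $\alpha(T+1,k)=0$. Let $I(t,k)=I(s_t;Z_{k+1}\mid F)$ be the conditional mutual information. Finally, set
$$w(s,x,z)=u_{U_{T-t}(\cdot\,;zx)}(s,x)\in[0,1],\qquad \bar w(s,z)=\sum_xp(x\mid z)\,w(s,x,z).$$

The triples $(s_t,F,X_t)$ and $(s_t,F,Z_{k+1})$ have the same law. Hence, for $h=U_{T-t}(\cdot\,;FX_t)$,
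$$\mathbb E\,P_0h(s_t)=\beta(t,k+1),\qquad I(s_t;X_t\mid F)=I(t,k).$$
If $a_t$ is the informed gambler's action, then $\alpha(t+1,k)=\mathbb E\,P_{a_t}h(s_t)$. This action is feasible and its price under $h$ is nonnegative. These two facts give, respectively,
$$\mathbb E\,r_t+\alpha(t+1,k)\le\beta(t,k+1)+\mathbb E\,w(s_t,X_t,F),\tag{2}$$
$$\alpha(t+1,k)\le\beta(t,k+1).\tag{3}$$

Equation (1) and Lemma 3.2(2) give $U_{T-t+1}(s;z)\ge P_0[U_{T-t}(\cdot\,;z)](s)+\bar w(s,z)$ for *every* $s$ and $z$. Substituting $(s_t,F)$,
$$\beta(t,k)+\mathbb E\,\bar w(s_t,F)\le\alpha(t,k).\tag{4}$$

We next compare $w$ with $\bar w$. Let $Q$ be the law of $X_t$ given $s_t=s$ and $F=z$. The Donsker–Varadhan inequality, together with $e^{\theta y}\le1+(e^\theta-1)y$ on $[0,1]$, gives
$$\theta\,\mathbb E_Q\,w(s,\cdot,z)\le D_{\rm KL}\big(Q\,\|\,p(\cdot\mid z)\big)+(e^\theta-1)\,\bar w(s,z).$$
The divergence averages to $I(t,k)$. With $\lambda=\theta/(e^\theta-1)\in(0,1)$, it follows that
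$$\lambda\,\mathbb E\,w(s_t,X_t,F)\le\mathbb E\,\bar w(s_t,F)+I(t,k)/\theta.\tag{5}$$

Add $\lambda$ times (2) to $1-\lambda$ times (3), and apply (5) and (4):
$$\lambda\,\mathbb E\,r_t\le\big[\alpha(t,k)-\alpha(t+1,k)\big]+\big[\beta(t,k+1)-\beta(t,k)\big]+I(t,k)/\theta .$$
The state $s_t$ does not depend on $k$, so the chain rule gives $\sum_kI(t,k)\le H(s_t)\le L$. Sum over $t$ and average over $k=K,\dots,2K-1$. Since $\alpha(1,k)\le\alpha(1,2K)$,
$$\lambda G_T\le\mathbb E\,U_T(\varnothing;Z_{\le2K})+\frac1K\sum_{t=1}^T\big[\beta(t,2K)-\beta(t,K)\big]+\frac{TL}{\theta K}.\tag{6}$$

The bounds of Lemma 3.2(1) hold in every state, so they apply despite the correlation between $s_t$ and $\mathcal D$. Together with part 3, they give
$$\beta(t,2K)\le G_{T-t},\qquad\beta(t,K)\ge\mathbb E\,U_{T-t}(\varnothing;Z_{\le K})-G_d .$$
Each bracket in (6) is therefore at most $\Delta(T,K)+G_d$. The lemma follows because $\lambda\ge1-\theta/2$. □

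**Closing the recursion.**

*Proof of Theorem 3.1.* We show by induction that $\Delta(T,8T)\le\theta G_T+L/(2\theta)+G_d$. For $T=1$ the left side is zero, because the greedy choice is optimal. For $T\ge2$, Lemma 3.4 with $K=4T$, followed by Lemma 3.3, gives
$$\Delta(T,8T)\le\frac\theta2G_T+\frac L{4\theta}+\frac12G_d+\frac12\Delta(T/2,4T).$$
The induction hypothesis and $G_{T/2}\le G_T$ complete the step. □

## 4 DESIGNING A POLICY FOR FULL OBSERVATIONS

We now remove the prior. Proposition 4.4 below supplies a $T$-round policy $\pi_T$ that starts from $\varnothing$ and uses $9T$ samples. We run such a policy in a *block*, defined as follows.

- With hidden delays, run it for $T$ rounds and then reject for $d$ rounds.
- With announced delays, run it for the finite subsystem with delays at most $T$. Only pretend any allocation that would keep a resource unavailable after the block.

In both cases, every resource is free when the block ends.

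> **Algorithm 1: Learning policy for full observations**
>
> Reject the first nine requests.
>
> **for** $T=1,2,4,\dots$ **do**: run nine blocks of $\pi_T$, each using $X_1,\dots,X_{9T}$ as its samples.

The samples are available because $9+9(T-1)$ or more rounds precede these blocks.

**Theorem 4.1.** *Under full observations, Algorithm 1 satisfies the following for every $\mathcal D$ and every $n\ge2$.*

*(a) With arbitrary announced delays,*
$$\mathrm{Regret}(n)\lesssim\sqrt{m\,\mathrm{OPT}_n\log n}+m\log^2n .$$
*(b) With hidden delays and $L=m\log(qd+1)$,*
$$\mathrm{Regret}(n)\lesssim\sqrt{L\,\mathrm{OPT}_n}+(L+\mathrm{OPT}_d)\log n .$$

We always have $\mathrm{OPT}_d\le d$. For a fixed delay, $\mathrm{OPT}_d\le m$ and $\mathrm{OPT}_n\le m\lceil n/(d+1)\rceil$. The leading term in (b) is then $m\sqrt{n\log(d+1)/d}$.

### 4.1 Regret analysis of Algorithm 1

The next two lemmas remain in the setting of Section 3.

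**Removing the dependence on announced delays.** Long allocations are rare, so the learner can afford to decline them.

**Lemma 4.2.** *For announced delays with $d=T$, the guarantee of Theorem 3.1 can be replaced by $(1-5\theta)G_T-3L/\theta$.*

*Proof.* Here $L\ge m$, and the claim is trivial unless $1/T\le\theta\le1/2$. Restrict the system to delays at most $d'=\lfloor\theta T\rfloor$, and mark its optimal values with a prime.

In $T$ rounds, each resource receives at most $1/\theta+1$ allocations with delay greater than $d'$. Pretending these shows that $\mathrm{OPT}'_T\ge\mathrm{OPT}_T-2m/\theta$. Alternating $d'$ active rounds with $d'$ idle rounds gives
$$\mathrm{OPT}'_T\ge\lfloor T/(2d')\rfloor\,\mathrm{OPT}'_{d'}\ge\mathrm{OPT}'_{d'}/(4\theta).$$
Theorem 3.1 for the restricted system now bounds the total loss by $2m/\theta+5\theta G_T+L/(2\theta)$. □

**Adapting to the unknown welfare.** The best $\theta$ depends on the scale of $\mathrm{OPT}_T$. A pilot sample identifies this scale, as we prove in Appendix B.

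**Lemma 4.3.** *If $Y$ consists of $T$ samples, then*
$$\mathbb E\sqrt{\mathbb E[\mathrm{OPT}_T\mid Y]}\le2\,\mathbb E\sqrt{\mathrm{OPT}_T}+\sqrt{8L}.$$

**From priors to a single policy.**

**Proposition 4.4.** *For every finite system and power of two $T$, there is a randomized full-observation policy $\pi_T$ that uses $9T$ samples and has $T$-round regret at most*
$$16\sqrt{L\,\mathrm{OPT}_T}+25L+\mathrm{OPT}_d$$
*for every $\mathcal D$. For announced delays with $d=T$, the last term can be omitted.*

*Proof.* First suppose requests lie in a finite set, and fix a finitely supported prior. Condition on the first $T$ samples $Y$. Apply Theorem 3.1, or Lemma 4.2, to the posterior and the remaining $8T$ samples. Apart from the $\mathrm{OPT}_d$ term, the conditional regret is at most
$$\inf_{\theta>0}\big\{5\theta\,\mathbb E[\mathrm{OPT}_T\mid Y]+3L/\theta\big\}\le8\sqrt{L\,\mathbb E[\mathrm{OPT}_T\mid Y]}.$$
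By Lemma 4.3, some deterministic policy has prior-averaged welfare at least $\mathbb E\,\varphi(\mathcal D)$, where
$$\varphi(\mathcal D)=\mathrm{OPT}_T-16\sqrt{L\,\mathrm{OPT}_T}-23L-\mathrm{OPT}_d .$$
The last term is absent in the announced case.

There are finitely many deterministic policies. By von Neumann's minimax theorem, for every finite family of distributions some mixture of them earns at least $\varphi(\mathcal D)$ on each member. For each $\mathcal D$, the mixtures that earn at least $\varphi(\mathcal D)$ form a closed subset of a simplex. These subsets have the finite intersection property, so one mixture works for all $\mathcal D$.

For general requests, round all values down to multiples of $1/T$. This lowers $\mathrm{OPT}_T$ by at most $1\le2L$. It increases neither the optimal values nor the welfare credited to the policy. □

**Joining the blocks.**

**Lemma 4.5.** *Suppose a $T$-round policy has regret at most $\varepsilon$ in its finite system. Then any initial $\tau$ rounds of its block have expected welfare at least $\mathrm{OPT}_\tau-\varepsilon-3B$.*

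*Proof.* With announced delays, capping delays at $T$ costs at most $m$. Pretending the allocations that outlast the block also costs at most $m$. Indeed, each discarded allocation contains a resource that is not used again in the block. In either delay model, the first $T$ rounds thus earn at least $\mathrm{OPT}_T-\varepsilon-2B$.

If $\tau\le T$, rounds $\tau+1,\dots,T$ earn at most $\mathrm{OPT}_{T-\tau}$, and $\mathrm{OPT}_T-\mathrm{OPT}_{T-\tau}\ge\mathrm{OPT}_\tau-B$. If $\tau>T$, delays are hidden and $\mathrm{OPT}_\tau\le\mathrm{OPT}_T+B$. □

*Proof of Theorem 4.1.* By round $n$, Algorithm 1 has begun $O(\log n)$ blocks, all with $T\le n$. Each starts in $\varnothing$, with samples independent of its requests. In case (a), let $L=m\log(n^2+n+1)$, which bounds the parameter of every subsystem used. Subadditivity, Proposition 4.4 and Lemma 4.5 give
$$\mathrm{Regret}(n)\lesssim1+\sum_{\text{blocks}}\big(\sqrt{L\,\mathrm{OPT}_T}+L+B\big).$$
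Lemma 2.2 gives $\mathrm{OPT}_n\ge\lfloor n/T\rfloor(\mathrm{OPT}_T-B)$, and hence $\mathrm{OPT}_T\le(2T/n)\mathrm{OPT}_n+B$. Summing the geometric series,
$$\mathrm{Regret}(n)\lesssim\sqrt{L\,\mathrm{OPT}_n}+(L+B)\log n .$$
This proves both parts. □

### 4.2 Other systems with IID inputs

Consider any control problem with finitely many states, inputs and actions. Rewards and transition kernels are known, and an IID input of unknown law is observed before each action. Let $\mathcal S$ be the state space and $\Gamma_x$ the Bellman operator given input $x$. Let $\mathcal H$ be the smallest convex set that contains $0$ and is closed under every $\Gamma_x$.

**Theorem 4.6.** *Suppose every $h\in\mathcal H$ satisfies $\max h-\min h\le B$ and $\|\Gamma_xh-\Gamma_{x'}h\|_\infty\le1$ for all $x,x'$. For every initial state and known horizon $n\ge2$, some policy has regret $O(\sqrt{n\log|\mathcal S|}+B\log n)$ for all input laws.*

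The leading term is the classical bound for $|\mathcal S|$ experts, although the benchmark is the optimal adaptive policy. Metrical task systems with task costs in $[0,1]$ and diameter $B$ satisfy the hypotheses. The proof is in Appendix B.

## 5 DESIGNING A PRICING POLICY FOR CENSORED OBSERVATIONS

The policies $\pi_T$ read entire requests. Under censoring, we first collect samples by staying idle and then use prices computed from them. In this section the horizon $n\ge3$ is known. Set $(\bar B,\bar L)=(m,\,m\log n)$ for announced delays and $(\bar B,\bar L)=(d,\,m\log(qd+1))$ for hidden delays. Let $M=\bar B\bar L\log n$.

> **Algorithm 2: Learning policy for censored observations**
>
> Set $N=\lceil M^{1/3}n^{2/3}\rceil$ and $T=\big\lceil\sqrt{\bar BN/(\bar L\log n)}\,\big\rceil$.
>
> Reject the first $N$ requests $Z_1,\dots,Z_N$. All resources are free, so these are fully observed.
>
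> In the finite system of a block, compute $\widehat V_0=0$ and $\widehat V_j=\frac1N\sum_i\Gamma_{Z_i}\widehat V_{j-1}$ for $j\le T$.
>
> Repeat blocks of this policy: in state $s$ with $j$ rounds left, choose a feasible $a$ maximizing $X_t(a)+P_a\widehat V_{j-1}(s)$.

**Theorem 5.1.** *Under censored observations and a known horizon, Algorithm 2 has $\mathrm{Regret}(n)\lesssim M^{1/3}n^{2/3}$. For arbitrary announced delays, this is $O\big((mn\log n)^{2/3}\big)$.*

We use the following result of Bousquet, Klochkov and Zhivotovskiy [5, Corollary 8]. Let $f(Z;x)\in[0,1]$ depend on $N\ge2$ IID samples $Z$. Suppose that replacing one sample changes $f$ by at most $\gamma$, for every $x$. Then, with probability at least $1-\delta$,
$$\Big|\frac1N\sum_if(Z;Z_i)-\mathbb E_Xf(Z;X)\Big|\lesssim\gamma\log N\log\frac e\delta+\sqrt{\frac{\log(e/\delta)}N}.\tag{7}$$

*Proof of Theorem 5.1.* We may assume $M\le n$. Then $M\le N\le n$, the square root defining $T$ is at least one, and $T+\bar B\lesssim N$. The finite system of a block has $L\lesssim\bar L$.

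Each $\Gamma_x$ is nonexpansive in the supremum norm, and $\|\Gamma_xh-\Gamma_{x'}h\|_\infty\le1$ for monotone $h$. Replacing one sample therefore changes $\widehat V_j$ by at most $j/N$, and changes the surplus $u_{\widehat V_{j-1}}(s,x)$ by at most $2T/N$. Let $\eta_j$ be the maximum, over states $s$, of the absolute difference between its empirical and true means. By (7), a union bound and integration of the tail,
$$\mathbb E\,\eta_j\lesssim T\bar L\log n/N+\sqrt{\bar L/N}.$$

With $j$ rounds left in state $s$, the expected reward plus the expected next value of $\widehat V_{j-1}$ is at least $\widehat V_j(s)-\eta_j$. Given the samples, the policy thus earns at least $\widehat V_T(\varnothing)-\sum_j\eta_j$.

Let $V_j$ be the optimal value functions for $\mathcal D$. They do not depend on the samples. By Hoeffding's inequality and a union bound, $\mathbb E\|\frac1N\sum_i\Gamma_{Z_i}V_{j-1}-V_j\|_\infty\lesssim\sqrt{\bar L/N}$. Hence $\mathbb E\|\widehat V_T-V_T\|_\infty\lesssim T\sqrt{\bar L/N}$.

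By Lemma 4.5, the regret of each block is at most a constant times
$$\bar B+T^2\bar L\log n/N+T\sqrt{\bar L/N}\lesssim T\sqrt{M/N}.$$
There are at most $n/T+1$ blocks. The total regret is $O(N+n\sqrt{M/N})$, as claimed. □

## 6 REGRET LOWER BOUNDS

Both lower bounds use unit demand, meaning that allocations are single resources, and one fixed delay $d$. They allow the policy to know $n$.

### 6.1 Full observations

**Theorem 6.1.** *Let $m\le d\le n$. For every policy with full observations, there is a distribution with $\mathrm{OPT}_n=\Theta(mn/d)$ and*
$$\mathrm{Regret}(n)\ge m\Big(\tfrac1{1280}\sqrt{n/d}-1\Big).$$
*This is $\Omega(\sqrt{m\,\mathrm{OPT}_n})$ once $n/d$ exceeds an absolute constant.*

**Environments.** Let $\delta=\frac15\sqrt{d/n}$ and $b\in\{-1,1\}^m$. Each request values at most one resource. It offers $1$ for resource $i$ with probability $(1+b_i\delta)/(4d)$, and offers $1/5$ for it with probability $1/(4d)$. With the remaining probability, all values are zero.

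*Proof.* We average over uniform $b$, so we may assume the policy is deterministic. We may also assume that it only pretends allocations of value zero.

Fix resource $i$, and let $v$ be the random offer for it. Let $\tau_i$ solve $\tau_i=d\,\mathbb E(v-\tau_i)^+$. Explicitly,
$$\tau_i=\frac{1+\delta}{5+\delta}\ge\frac15+\frac\delta8\quad(b_i=1),\qquad\tau_i=\frac{6/5-\delta}{6-\delta}\le\frac15-\frac\delta8\quad(b_i=-1).$$
Let $F$ count the rounds in which $i$ is free and $A$ its allocations. Then $n\le F+dA\le n+d$. Let $C_i\ge0$ be the sum, over free rounds, of $(v-\tau_i)^+-(v-\tau_i)\mathbb 1\{i\text{ is allocated}\}$. The expected welfare from $i$ equals
$$(\tau_i/d)\,\mathbb E[F+dA]-\mathbb E\,C_i .$$
The threshold rules $\tau_i$ can be run simultaneously and have $C_i=0$. Therefore $\mathrm{OPT}_n=\Theta(mn/d)$ and $\mathrm{Regret}(n)\ge\sum_i(\mathbb E\,C_i-1)$.

Since $\mathbb E A\le\frac3{4d}\mathbb EF$, we have $\mathbb EF\ge n/2$. Write $F=F^{\rm acc}+F^{\rm rej}$, according to whether the policy would accept an offer of $1/5$ for $i$ in that round. Fix the other signs, and let $\mathbb E_\pm$ refer to $b_i=\pm1$. Then
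$$\mathbb E_+C_i+\mathbb E_-C_i\ge\frac\delta{32d}\big(\mathbb E_+F^{\rm acc}+\mathbb E_-F^{\rm rej}\big).$$

The two request laws differ by $\delta/(2d)$ on two outcomes, whose probabilities are at least $1/(5d)$ and $9/20$. Their $\chi^2$-divergence, and hence their KL-divergence, is at most $2\delta^2/d$. By Pinsker's inequality, the $n$-round laws are within total variation $1/5$. The parenthesis above is thus at least $n/2-n/5\ge n/4$. Averaging over $b$ gives $\mathbb E\,C_i\ge\delta n/(256d)$, which proves the theorem. □

### 6.2 Censored observations

**Theorem 6.2.** *Let $k\ge1$, $d\ge2$, $m=d+k+1$ and $n\le(m/(k+1))^k$. For every policy with censored observations, there is a distribution with values in $\{1/2,1\}$ such that*
$$\mathrm{Regret}(n)\ge\frac{n^{2/3}}{44\cdot2^k\,d^{1/3}}-\frac d2 .$$

Take the least $k$ with $k^k\ge n$, and $m=k(k+1)$. Then $k=O(\log n/\log\log n)$, so for large $n$ we have $d<m\le\log^2n$ and regret $n^{2/3-o(1)}$. With full observations, Theorem 4.1 gives $\widetilde O(\sqrt n)$ for the same system.

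**Environments.** A request is *special* with probability $1/(2d)$ and *ordinary* otherwise. An ordinary request offers $1/2$ for every resource. A special request offers $(1+\xi_i)/2$ for resource $i$, where $\xi\in\{0,1\}^m$. Under $\mathcal D_0$, the vector $\xi$ is uniform. For a set $J$ of $k$ resources and $\delta\in(0,1/2]$, its mass function under $\mathcal D_J$ is
$$2^{-m}\Big(1-\delta\,(-1)^{\sum_{i\in J}\xi_i}\Big).$$
The visible coordinates are therefore uniform unless *all* of $J$ is free. We let the gambler see whether each request is special.

*Proof.* Let $W_t$ be the set of free resources in round $t$. At most $d$ resources are busy, so $|W_t|=k+1+e_t$ with $0\le e_t\le d$. Define
$$E=\sum_te_t,\qquad N_J=\sum_t\mathbb 1\{J\subseteq W_t\},\qquad\kappa=\frac{2^{-k-3}}d,\qquad g=\frac12+\frac1{4d}-\kappa .$$

*Welfare of an arbitrary policy.* An allocation earns $1/2$. A further bonus of $1/2$ is available if the request is special and $\xi_i=1$ for some $i\in W_t$. Under $\mathcal D_J$, the expected available bonus given $W_t$ is
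$$g-\tfrac12+\kappa\Big(1-2^{-e_t}\big(1-\delta\,\mathbb 1\{J\subseteq W_t\}\big)\Big).\tag{8}$$
The factor multiplying $\kappa$ lies between $\delta\,\mathbb 1\{J\subseteq W_t\}$ and $e_t+\delta\,\mathbb 1\{J\subseteq W_t\}$.

If there are $A$ allocations, counting busy resources gives $d(A-d)\le\sum_t(d-e_t)$. Thus $A\le n+d-E/d$. Since $\kappa\le1/(4d)$, the expected welfare under $\mathcal D_J$ is at most
$$gn+\frac d2-\frac{\mathbb E_JE}{4d}+\kappa\delta\,\mathbb E_JN_J.\tag{9}$$
The same bound holds under $\mathcal D_0$ with $\delta=0$.

*Welfare of an informed policy.* Allocate a best free resource in every round, and choose one outside $J$ in ordinary rounds. This is possible because $|W_t|>k$. Then $J\subseteq W_t$ whenever none of the previous $d$ requests was special, which has probability at least $1/2$. By (8), $\mathrm{OPT}_n\ge gn+\kappa\delta n/2$ under $\mathcal D_J$. Similarly, $\mathrm{OPT}_n\ge gn$ under $\mathcal D_0$.

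Let $R$ be $d/2$ plus the supremum of the policy's regret over $\mathcal D_0$ and all $\mathcal D_J$, for all $\delta$. Then $R\ge d/2\ge1$, and (9) gives
$$\mathbb E_0E\le4dR,\qquad R\ge\kappa\delta\,\big(n/2-\mathbb E_JN_J\big).\tag{10}$$

*Some set is rarely observed.* For uniformly random $J$, convexity in $e_t\in[0,d]$ gives
$$\Pr_J[J\subseteq W_t]\le\Big(\frac{|W_t|}m\Big)^k\le\Big(\frac{k+1}m\Big)^k+\frac{e_t}d\le\frac1n+\frac{e_t}d .$$
By (10), some $J$ has $\mathbb E_0N_J\le1+4R\le5R$. Fix this $J$, and set $\delta=\frac19\sqrt{d/R}\le\frac12$.

A round contributes to the KL-divergence between the observations under $\mathcal D_0$ and $\mathcal D_J$ only if $J\subseteq W_t$. In that case it contributes $-\frac1{4d}\log(1-\delta^2)\le\delta^2/(2d)$. The total divergence is at most $5R\delta^2/(2d)=5/162$. Pinsker's inequality bounds the total variation by $1/8$, so $\mathbb E_JN_J\le5R+n/8$.

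Either $R\ge n/40$, or $\mathbb E_JN_J\le n/4$. In the second case, (10) gives $R\ge\kappa\delta n/4$, that is,
$$R^{3/2}\ge\frac n{288\cdot2^k\sqrt d}.$$
Since $288^{2/3}<44$, both cases give $R>n^{2/3}/(44\cdot2^kd^{1/3})$. □

## CONCLUSION AND FURTHER DIRECTIONS

With bounded IID values, full observations and announced delays, the optimal online policy for $m$ reusable resources can be learned at the rate forced by $m$ separate resources, up to logarithmic factors. Hiding the offers for busy resources raises the exponent of $n$ from $1/2$ to $2/3$, among bounds polynomial in the system parameters.

Three questions remain. First, Algorithm 1 solves a very large zero-sum game, and Algorithm 2 a dynamic program with exponentially many states. We do not know whether the rate of Theorem 4.1 can be attained with polynomially many calls to a planner for known distributions. Second, our censored bounds do not match in their dependence on $m$ and $d$. Third, we assumed that the laws of hidden delays are known. Learning them would require exploration even under full observations.

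## REFERENCES

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. 2015. Online learning with feedback graphs: Beyond bandits. In *COLT*.

[2] M. R. Aminian, R. Niazadeh, and P. Nuti. 2026. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

[3] J. Baek and W. Ma. 2022. Bifurcating constraints to improve approximation ratios for network revenue management with reusable resources. *Operations Research* 70.

[4] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. 2021. Making the most of your day: Online learning for optimal allocation of time. In *NeurIPS*.

[5] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. 2020. Sharper bounds for uniformly stable algorithms. In *COLT*. arXiv:1910.07833.

[6] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

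[7] M. Faw, O. Papadigenopoulos, C. Caramanis, and S. Shakkottai. 2022. Learning to maximize welfare with a reusable resource. *Proc. ACM Meas. Anal. Comput. Syst.* 6, 2, Article 27.

[8] V. Feldman and J. Vondrák. 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*.

[9] T. Jaksch, R. Ortner, and P. Auer. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

[10] T. Lattimore and C. Szepesvári. 2019. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*.

[11] R. Levi and A. Radovanović. 2010. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58.

[12] H. Liang, J. Cheng, S. R. Sinclair, and Y. Du. 2026. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.

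[13] D. Maran, D. Salaorni, and M. Restelli. 2026. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.

[14] A. Montanari. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

[15] C. Pla, H. Richard, M. Abeille, and V. Perchet. 2026. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

[16] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[17] P. Rusmevichientong, M. Sumida, and H. Topaloglu. 2020. Dynamic assortment optimization for reusable products with random usage durations. *Management Science* 66.

[18] D. Russo and B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

[19] S. R. Sinclair et al. 2023. Hindsight learning for MDPs with exogenous inputs. In *ICML*. arXiv:2207.06272.

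[20] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. 2024. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

[21] A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*.

[22] X. Zhang and W. C. Cheung. 2022. Online resource allocation for reusable resources. arXiv:2212.02855.

## A PRELIMINARIES: OMITTED PROOFS

*Proof of Lemma 2.1.* Suppose $s$ is obtained from $s'$ by freeing resources. Every action feasible in $s'$ is feasible in $s$. Couple the returns of the jobs that the two states share, including any new ones. The next states are then ordered in the same way, so $\Gamma_xh(s)\ge\Gamma_xh(s')$. The same coupling, applied to rejection and to $a$ from one state, gives $P_ah\le P_0h$. Finally, $u_h\ge0$ because rejection is feasible, and $u_h\le1$ because prices are nonnegative. □

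*Proof of Lemma 2.2.* A policy that starts with all resources free can simulate one that starts in any other state. This gives the upper bound.

For the lower bound, concatenate optimal policies for $i$ and $j$ rounds, or arbitrarily close approximations to them. With announced delays, pretend those allocations of the first policy that outlast round $i$. There are at most $m$ of them. With hidden delays, simulate the second policy from $\varnothing$ and pretend its allocations for $d$ rounds. This loses at most $\mathrm{OPT}_d$. □

## B DESIGNING A POLICY FOR FULL OBSERVATIONS: OMITTED PROOFS

*Proof of Lemma 4.3.* Fix $\mathcal D$, with optimal value functions $V_j$. Let $\widehat\Gamma=\frac1T\sum_i\Gamma_{Y_i}$, and let $\widehat v=(\widehat\Gamma^{\,T}0)(\varnothing)$, which depends only on $Y$. Write $\bar u_j(s)$ and $\widehat u_j(s)$ for the true and empirical means of $u_{V_{j-1}}(s,\cdot)$, so that $V_j=P_0V_{j-1}+\bar u_j$. Define
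$$\epsilon_j^+=\max_s\big(\widehat u_j(s)-2\bar u_j(s)\big)^+,\qquad \epsilon_j^-=\max_s\big(\tfrac12\bar u_j(s)-\widehat u_j(s)\big)^+,\qquad \epsilon^\pm=\sum_{j=1}^T\epsilon_j^\pm .$$

Prices are nonnegative, so $u_{2h}\le u_h\le u_{h/2}$ for monotone $h$. Hence
$$\widehat\Gamma(2V_{j-1})\le2V_j+\epsilon_j^+,\qquad\widehat\Gamma(V_{j-1}/2)\ge V_j/2-\epsilon_j^- .$$
The operator $\widehat\Gamma$ preserves order and commutes with adding constants. By induction,
$$\mathrm{OPT}_T/2-\epsilon^-\le\widehat v\le2\,\mathrm{OPT}_T+\epsilon^+ .$$

For a random variable $u\in[0,1]$ and real $c$, we have $\mathbb E\,e^{cu}\le\exp((e^c-1)\mathbb Eu)$. Taking $c=\pm1$ shows that $\exp(T(\widehat u_j-2\bar u_j))$ and $\exp(T(\bar u_j/2-\widehat u_j))$ have mean at most one in every state. Thus $\mathbb E\exp(T\epsilon_j^\pm)\le1+e^L\le e^{2L}$, and Jensen's inequality gives $\mathbb E\,\epsilon^\pm\le2L$.

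Now draw $\mathcal D$ from the prior. Since $\widehat v$ is a function of $Y$,
$$\mathbb E[\mathrm{OPT}_T\mid Y]\le2\widehat v+2\,\mathbb E[\epsilon^-\mid Y]\le4\,\mathrm{OPT}_T+2\epsilon^++2\,\mathbb E[\epsilon^-\mid Y].$$
Take square roots and expectations, and apply Jensen's inequality to the error terms. □

*Proof of Theorem 4.6.* Fix a finitely supported prior and let $L=\log|\mathcal S|$. The optimal value functions $V_j$ and the functions $U_j(\cdot\,;z)$ defined by (1) belong to $\mathcal H$. Redefine
$$G_j=\mathbb E\max_sV_j(s),\qquad\Delta(T,K)=\max_{j\le T}\Big\{G_j-\mathbb E\max_sU_j(s;Z_{\le K})\Big\}.$$
Lemma 3.2(2) still holds. Consequently $\mathbb E\max_sU_j(s;Z_{\le k})$ is nondecreasing in $k$, and it is at most $G_j$. The sequence $G_j$ is subadditive, and concatenating policies gives
$$U_{i+j}(s;z)\ge U_i(s;z)+\mathbb E\Big[\max_{s'}U_j(s';zX_{\le i})\,\Big|\,z\Big]-B.\tag{11}$$
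Therefore $\Delta(2T,K)\le2\Delta(T,K)+B$.

Repeat the proof of Lemma 3.4, starting the informed gambler at a maximizer of $V_T$. Replace $P_0$ by $\Gamma_{x_0}$, for a fixed input $x_0$, in the definitions of $\beta$ and $w$. Then $|w|\le1$, and the steps change as follows.

- Inequality (2) is unchanged, and (3) is not needed.
- Inequality (4) holds because $\Gamma_{x_0}$ is convex and preserves order.
- Pinsker's inequality replaces (5) by $\mathbb E\,w\le\mathbb E\,\bar w+\sqrt{2I(t,k)}$.
- We have $\alpha(1,k)\le\mathbb E\max_sU_T(s;Z_{\le2K})$ for $k\le2K$.
- Since $\Gamma_{x_0}h-\Gamma_{x_0}h'\le\max h-\min h'$, we have $\beta(t,2K)-\beta(t,K)\le\Delta(T,K)+B$.

Summing and averaging as before, with Jensen's inequality, gives
$$\Delta(T,2K)\le T\sqrt{2L/K}+\tfrac TK\big(\Delta(T,K)+B\big).$$
Also $\Delta(1,K)\le B$ for all $K\ge0$, because $\mathbb E\,U_1(s;Z_{\le K})=\mathbb E\,V_1(s)$ for each $s$. The induction of Theorem 3.1 now gives $\Delta(T,8T)\le\sqrt{2TL}+B$ for powers of two.

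Split the horizon into eight single rounds followed by eight intervals of each length $1,2,4,\dots$, truncated at $n$. Each of the latter intervals, of nominal length $T$, is preceded by at least $8T$ observations. Applying (11) across these $O(\log n)$ intervals bounds the prior-averaged regret by $O(\sqrt{nL}+B\log n)$. The minimax argument of Proposition 4.4, applied to the whole horizon, removes the prior. □
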